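# A short proof of a corrected consistency theorem for profiled variable selection in the spatial auto-regressive model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu and Liu stated that their profiled variable selection (PVS) procedure is selection consistent in the high-dimensional Gaussian spatial auto-regressive (SAR) model. We show that the statement is false under its published assumptions, and we give a short, self-contained proof of a corrected theorem. The correction imposes the signal condition on the actual population score. It requires a weight matrix with real spectrum, a bounded spatial multiplier, and enough information on the spatial coefficient. It also places a lower bound on the stopping penalty, which is necessary for an orthogonal design. The proof rests on concavity and one Gaussian estimate. Three counterexamples show that none of the three amended conditions can be omitted.

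**Keywords:** spatial auto-regressive model; variable selection; partial profile score; extended BIC; selection consistency

**Mathematics Subject Classification:** 62H11, 62J07

## 1. Introduction

The spatial auto-regressive (SAR) model lets each response depend on a weighted average of the other responses:

$$
y=\rho Wy+X\beta+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I). \tag{1.1}
$$

Here $X$ is a fixed $n\times p$ matrix with columns $X_j$, and $|\rho|<1$. The known matrix $W$ has zero diagonal and unit row sums. The aim is to recover the support of $\beta$ when $p$ may greatly exceed $n$.

Penalized likelihood methods for this model were studied in [1, 2]. Xu and Liu [3] proposed a sequential alternative, the profiled variable selection (PVS) procedure. It ranks covariates by the partial profile score of [4] and stops according to the extended Bayesian information criterion (EBIC) of [5]. Their Theorem 1 asserts selection consistency under four assumptions. Its proof, the only one we know, combines convergence rates whose derivation is omitted, union bounds over submodels, Taylor expansions, and an external result on the EBIC.

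Several ideas used below come from earlier work. Induction along a greedy path, under a gap between relevant and irrelevant scores, is due to Tropp [6], and Luo and Chen [7] use it with the EBIC in linear regression. Luo and Chen [8] also give sufficient conditions on the EBIC parameter when the true model grows, and recommend values of the form $\gamma_c$, $c>2$, defined in Section 2. Our measure of information on $\rho$ is modeled on the identification conditions of Lee [9]. The reparametrization that makes the likelihood concave is due to Olsen [10], and was applied to the SAR model by Liu, Xu and Lee [11].

This paper makes two contributions. (1) We show that Theorem 1 of [3] is false, so it has no proof at its stated strength. (2) We prove consistency after correcting the signal condition and adding conditions on the weights and on the penalty. Because of these conditions, our theorem does not cover every model allowed in [3]. It does retain the growth rates allowed there for $p$ and for the true model size. Its proof uses no separate rates for the estimators of $\rho$, $\sigma$ and $\beta$, no union bound over submodels, and no outside consistency result.

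Section 2 recalls the procedure, and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 concludes. The consistency proof is in Appendix A, and supplementary verifications are in Appendix B.

## 2. The PVS procedure for the SAR model

A set $s\subseteq\{1,\dots,p\}$ also denotes the model in which $\beta_j=0$ for $j\notin s$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1. The partial profile score

With $A(\rho)=I-\rho W$ and $\theta=(\rho,\sigma^2,\beta)$, the log-likelihood is

$$
\ell(\theta)=-n\log\sigma+\log\det A(\rho)-\frac{\|A(\rho)y-X\beta\|^2}{2\sigma^2}.
$$

Let $\hat\theta_s$ and $\bar\theta_s$ maximize $\ell$ and $\mathrm E\,\ell$ over model $s$. We maximize over $\rho\in[-1,1]$, with $\log 0=-\infty$. This changes nothing when the maximum over $(-1,1)$ is attained. Define

$$
\hat\mu_j(s)=\frac{X_j^\top\{A(\hat\rho_s)y-X_s\hat\beta_s\}}{n\hat\sigma_s},\qquad
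\mu_j(s)=\frac{X_j^\top\{A(\bar\rho_s)\mathrm Ey-X_s\bar\beta_s\}}{n\bar\sigma_s}.
$$

The partial profile score of covariate $j$ is $n\hat\mu_j(s)/\hat\sigma_s$, so it ranks covariates as $|\hat\mu_j(s)|$ does.

Let $\Lambda(j\mid s)=2\{\ell(\hat\theta_{s\cup\{j\}})-\ell(\hat\theta_s)\}$. Starting from $\hat\theta_s$ and optimizing $\beta_j$ alone gives

$$
\Lambda(j\mid s)\ge n^2\hat\mu_j(s)^2/\|X_j\|^2. \tag{2.1}
$$

### 2.2. The PVS procedure

The procedure starts from $s=\emptyset$. Its candidate is an index $j\notin s$ maximizing $|\hat\mu_j(s)|$. The candidate is added if it lowers

$$
\mathrm{EBIC}_\gamma(s)=-2\ell(\hat\theta_s)+|s|\log n+2\gamma\log\binom p{|s|},
$$

that is, if

$$
\Lambda(j\mid s)>\log n+2\gamma\log\frac{p-|s|}{|s|+1}. \tag{2.2}
$$

Otherwise, or if no candidate remains, the procedure stops and returns $s^*=s$. Covariates are never removed.

We allow any $\gamma\in[0,1]$, possibly depending on $n$, and put

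$$
\gamma_c=\max\{1-\log n/(c\log p),\,0\}.
$$

The choice in [3] is $\gamma=\gamma_2$.

## 3. Selection consistency of the PVS procedure

Let $\theta_0=(\rho_0,\sigma_0^2,\beta_0)$ be the true parameter, $s_0$ the support of $\beta_0$, $p_0=|s_0|$ and $\eta_0=X\beta_0$. Throughout, $p_0\ge1$, $p\ge2$, $\sigma_0$ is fixed, and $K>1$ is a constant. The assumptions of [3] are as follows.

**(C1)** $p_0\log p=O(n^\kappa)$ for some $0<\kappa<1/4$, and $p_0=o(n^{1/6})$.

**(C2)** The entries of $X$ are bounded by $K$. For $|s|\le Kp_0$, the eigenvalues of $X_s^\top X_s/n$ lie in $[K^{-1},K]$.

**(C3)** Put $a_j(s)=n^{-1}X_j^\top(\eta_0-X_s\bar\beta_s)$. For some $\alpha>0$ with $p_0n^{2\alpha-1/4}\to0$, uniformly in $s\subsetneq s_0$,

$$
\max_{j\in s_0\setminus s}|a_j(s)|>Kn^{-\alpha},\qquad \max_{j\notin s_0}|a_j(s)|=o(n^{-\alpha}).
$$

**(C4)** $n^{1/4}\|\bar\beta_s-\bar\beta_{s'}\|^2\to\infty$ uniformly over $\emptyset\ne s\subset s'\subseteq s_0$ with $|s'|=|s|+1$, where the vectors are padded with zeros.

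Theorem 1 of [3] claims that (C1)–(C4) imply $\mathrm P(s^*=s_0)\to1$ when $\gamma=\gamma_2$.

To state the correction, let $G=WA(\rho_0)^{-1}$ and $G_0=G-n^{-1}(\operatorname{tr}G)I$. Let $M_j$ be the projection onto the orthogonal complement of the columns of $X_{s_0\cup\{j\}}$. Set

$$
\nu_n=\min\Big\{n,\ \|G_0\|_F^2+\sigma_0^{-2}\min_j\|M_jG\eta_0\|^2\Big\},\qquad
d_n=p_0+\log(np),\qquad r_n=\sqrt{d_n/\nu_n}.
$$

The quantity $\nu_n$ measures the information on $\rho$ carried by the covariance and the mean of $y$. We use three new conditions, with a maximum over the empty set taken as zero.

**(C3′)** $\Delta_n/r_n\to\infty$, where

$$
\Delta_n=\min_{s\subsetneq s_0}\Big\{\max_{j\in s_0\setminus s}|\mu_j(s)|-\max_{j\notin s_0}|\mu_j(s)|\Big\}.
$$

**(C5)** The eigenvalues of $W$ are real and lie in $[-1,1]$, $\|G\|\le K$, and $d_n^3=O(\nu_n)$.

**(C6)** Along those $n$ for which $p>p_0$, the threshold $t_n=\log n+2\gamma\log\frac{p-p_0}{p_0+1}$ is eventually positive, and

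$$
(p-p_0)\,t_n^{-1/2}e^{-t_n/2}\to0.
$$

**Theorem 1.** *Under* (C2), (C3′), (C5) *and* (C6),

$$
\lim_{n\to\infty}\mathrm P(s^*=s_0)=1.
$$

The proof uses (C2) only through $\|X_j\|^2\le Kn$, and does not use (C4). At the growth rates of [3], the theorem takes the following form.

**Corollary 1.** *Assume* (C1) *and* (C2). *Let $W$ have real eigenvalues in $[-1,1]$, and let $\|G\|\le K$ and $\nu_n\ge n^{3/4}/K$. Suppose that* (C3) *holds with $a_j(s)$ replaced by one of the following:*

- *the mean score $n^{-1}\mathrm E\,\partial\ell(\bar\theta_s)/\partial\beta_j=\mu_j(s)/\bar\sigma_s$;*
- *$\bar\sigma_s\mu_j(s)$, provided that $\|\beta_0\|^2=O(n^{1/4})$.*

*Then $\mathrm P(s^*=s_0)\to1$ in each of these cases:*

(a) *$\gamma_3\le\gamma\le1$;*

(b) *$\gamma=\gamma_2$ and $p_0^{\gamma}=o(\sqrt{\log(np)})$, which holds if $p_0$ is bounded or $p\le\sqrt n$.*

The next result disproves the published theorem and shows that each new condition is needed.

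**Theorem 2.** *For each of the following, there is a sequence of models satisfying* (C1)–(C4) *with the stated properties.*

(i) (C3′) *and* (C5) *hold, but $\mathrm P(s^*=s_0)\to0$ for $\gamma=\gamma_2$. For these models, PVS is consistent if and only if $\gamma$ satisfies* (C6).

(ii) (C5) *and* (C6) *hold, but $\mathrm P(s^*=s_0)\to0$ for every $\gamma\in[0,1]$.*

(iii) (C3′), (C6) *and all of* (C5) *except $\|G\|\le K$ hold, but $\limsup\mathrm P(s^*=s_0)<1$ for every $\gamma\in[0,1]$.*

The reason for replacing (C3) is the identity

$$
\bar\sigma_s\mu_j(s)=a_j(s)+(\rho_0-\bar\rho_s)\,n^{-1}X_j^\top G\eta_0 .
$$

The proof in [3] applies (C3) to the mean score, which loses the last term. That term need not be small, because omitting relevant covariates can bias the fitted $\rho$.

The conditions on $W$ in Corollary 1 hold for row-standardized symmetric nonnegative weights with comparable row totals and at most $n^{1/4}$ neighbors per unit, if $|\rho_0|$ stays away from one. This includes the Rook weights and the fixed-group-size Case weights simulated in [3]. For nonnegative $W$, Theorem 1 also holds without the eigenvalue assumption if $\rho_0\ge0$ and $\rho$ is fitted over $[0,1]$. Both facts are verified in Appendix B.

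## 4. Counterexamples

This section proves Theorem 2, using Lemmas 1 and 2 of Appendix A. We take $\rho_0=0$ and $\sigma_0=1$, so that $G=G_0=W$ and $y=\eta_0+z$ with $z\sim N_n(0,I)$. We let $n$ run through powers of two, since a subsequence suffices to refute a limit. In (C3) we take $\alpha=1/20$.

Each $W$ below has real eigenvalues in $[-1,1]$, so $\log\det A(\rho)\le-\rho\operatorname{tr}W=0$. If $X^\top X=cI$ and $X^\top WX=0$, then

$$
\mathrm E\|A(\rho)y-X\beta\|^2=c\|\beta-\beta_0\|^2+n+\rho^2(\|W\eta_0\|^2+\|W\|_F^2).
$$

For such designs and $s\subseteq s_0$, it follows that

$$
\bar\rho_s=0,\qquad \bar\beta_s=\beta_{0,s},\qquad \bar\sigma_s^2=1+c\|\beta_{0,s_0\setminus s}\|^2/n. \tag{4.1}
$$

The first two examples use groups of four:

$$
W=I_{n/4}\otimes\tfrac13(\mathbf 1_4\mathbf 1_4^\top-I_4).
$$

This matrix has eigenvalues $1$ and $-1/3$, with multiplicities $n/4$ and $3n/4$. Also $\|W\|=1$ and $\nu_n\ge\|W\|_F^2=n/3$.

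### 4.1. The penalty is too small

Let $p=n/4$ and $X_j=2H_j\otimes(1,0,0,0)^\top$, where the $H_j$ are the columns of a Hadamard matrix of order $p$. Let $\beta_{0j}=1$ for $j\le p_0=\lceil n^{1/10}\rceil$, and $\beta_{0j}=0$ otherwise.

Then $X^\top X=nI$ and $X^\top WX=0$. By (4.1), $a_j(s)$ equals one on $s_0\setminus s$ and zero off $s_0$. The differences in (C4) have norm one, and $\Delta_n=(1+p_0)^{-1/2}$. Thus (C1)–(C5) and (C3′) hold, and (C6) is sufficient by Theorem 1.

For the converse, use the notation of Appendix A. We have $\bar f_{s_0}=(I,0)$. For $j\notin s_0$, the element $(0,X_j)$ is orthogonal to $g=\hat f_{s_0}-\bar f_{s_0}$, because $X_j$ is orthogonal to $X_{s_0}$ and $W\eta_0$. On $\{\delta\le1/2\}$, the two lemmas therefore give $|X_j^\top Tg|\le2\delta^2n$. Hence, uniformly in $j\notin s_0$,

$$
\sqrt n\,\hat\mu_j(s_0)=\xi_j+O_p(d_n/\sqrt n),
$$

where the $\xi_j=X_j^\top z/\sqrt n$ are independent standard normal variables.

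By (2.1), the candidate at $s_0$ has $\Lambda\ge\max_{j\notin s_0}\xi_j^2-o_p(1)$. The event $s^*=s_0$ requires its rejection. Since $t_n\ge\log n$ for large $n$, the normal tail estimate gives a constant $c'>0$ with

$$
\mathrm P(s^*=s_0)\le \mathrm P\Big(\max_{j\notin s_0}\xi_j^2\le t_n+1\Big)+o(1)
\le\exp\{-c'(p-p_0)t_n^{-1/2}e^{-t_n/2}\}+o(1).
$$

So (C6) is necessary.

If $\gamma\to\gamma_\infty$, the expression in (C6) equals $n^{1/2-9\gamma_\infty/10+o(1)}$. It diverges for $\gamma=\gamma_2$, since $\gamma_2\to1/2$. This proves (i). It also diverges for $\gamma=0.55$, so the strict inequality $\gamma>\gamma_2$ used in the appendix of [3] is insufficient as well.

### 4.2. Condition (C3) controls the wrong score

Let $e_+=\mathbf 1_n$ and $e_-=(1,-1,\dots,1,-1)^\top$, so that $We_+=e_+$ and $We_-=-e_-/3$. Take $p=2$ and

$$
X_1=20e_++3e_-,\qquad X_2=3e_+-20e_-,\qquad \beta_0=(1,0)^\top .
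$$

Then $X^\top X=409nI$, $a_1(\emptyset)=409$ and $a_2(\emptyset)=0$. Conditions (C1)–(C6) hold, with (C4) vacuous.

Put $u=(1-\rho)/(1+\rho/3)$. In the null model, maximizing $n^{-1}\mathrm E\,\ell$ over $\sigma$ leaves, up to a constant,

$$
\tfrac14\log u-\tfrac12\log(1601u^2+39).
$$

The maximum is at $u^2=13/1601$, so $u<1/10$. The mean residual is proportional to $20ue_++3e_-$. Therefore

$$
\frac{|\mu_2(\emptyset)|}{|\mu_1(\emptyset)|}=\frac{60(1-u)}{400u+9}>\frac{54}{49},
$$

and neither score depends on $n$.

By Lemma 2, the first candidate is the irrelevant covariate $X_2$ with probability tending to one. By (2.1) its gain is at least of order $n$, so it passes (2.2) and is never removed. This proves (ii).

### 4.3. Some condition on the weights is needed

Let $W$ be the matrix with $w_{12}=1$, $w_{i1}=1$ for $i\ge2$, and all other entries zero. Its eigenvalues are $1$, $-1$ and $0$. We have $\det A(\rho)=1-\rho^2$ and $\nu_n=n$, but $\|W\|=\sqrt{n-1}$.

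Modify $e_+$ and $e_-$ by setting their first two coordinates to zero. Take $p=2$ and

$$
X_1=2e_++e_-,\qquad X_2=e_+-2e_-,\qquad \beta_0=(1,0)^\top .
$$

Then $WX=0$ and $X^\top X=5(n-2)I$. By (4.1), all the assumptions listed in (iii) hold, with $\Delta_n\to5/\sqrt6$.

Outside the first two coordinates, $A(\rho)y=(2-\rho z_1)e_++e_-+z$. Thus, uniformly in $\rho$,

$$
n^{-1}\|A(\rho)y\|^2=(2-\rho z_1)^2+2+o_p(1).
$$

The estimator $\hat\rho_\emptyset$ maximizes

$$
n^{-1}\log(1-\rho^2)-\tfrac12\log\big(n^{-1}\|A(\rho)y\|^2\big),
$$

whose first term is nonpositive. On the event $|z_1|>3$, comparison with $\rho=2/z_1$ gives $2-\hat\rho_\emptyset z_1=o_p(1)$. On this event, therefore,

$$
\hat\mu_1(\emptyset)=1/\sqrt2+o_p(1),\qquad \hat\mu_2(\emptyset)=-\sqrt2+o_p(1).
$$

Again $X_2$ is chosen and accepted. Hence $\limsup\mathrm P(s^*=s_0)\le\mathrm P(|z_1|\le3)<1$, which proves (iii). □

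## 5. Conclusions

The PVS procedure is not selection consistent under (C1)–(C4) alone. It is consistent under (C2), (C3′), (C5) and (C6). Under (C1), the penalty condition can be met simply by using $\gamma_3$ in place of $\gamma_2$.

We have not shown that the real-spectrum and information requirements in (C5) are necessary. Weights with complex eigenvalues, when negative $\rho$ is allowed, remain outside our results. So do models with too little information on $\rho$ to satisfy $d_n^3=O(\nu_n)$.

## References

1. Y. Wu, Y. Sun, Shrinkage estimation of the linear model with spatial interaction, *Metrika*, **80** (2017), 51–68.
2. X. Liu, J. Chen, S. Cheng, A penalized quasi-maximum likelihood method for variable selection in the spatial autoregressive model, *Spat. Stat.*, **25** (2018), 86–104.
3. Z. Xu, Y. Liu, The profiled variable selection for high-dimensional spatial auto-regressive model, *AIMS Math.*, **11** (2026), 13981–13998.
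4. Z. Xu, S. Luo, Z. Chen, Partial profile score feature selection in high-dimensional generalized linear interaction models, *Stat. Interface* (2022), doi:10.4310/21-SII706.
5. J. Chen, Z. Chen, Extended Bayesian information criteria for model selection with large model spaces, *Biometrika*, **95** (2008), 759–771.
6. J. A. Tropp, Greed is good: Algorithmic results for sparse approximation, *IEEE Trans. Inform. Theory*, **50** (2004), 2231–2242.
7. S. Luo, Z. Chen, Sequential Lasso for feature selection with ultra-high dimensional feature space, arXiv:1107.2734.
8. S. Luo, Z. Chen, Extended BIC for linear regression models with diverging number of relevant features and high or ultra-high feature spaces, arXiv:1107.2502.
9. L.-F. Lee, Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models, *Econometrica*, **72** (2004), 1899–1925.
10. R. J. Olsen, Note on the uniqueness of the maximum likelihood estimator for the Tobit model, *Econometrica*, **46** (1978), 1211–1215.
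11. T. Liu, X. Xu, L.-F. Lee, Consistency without compactness of the parameter space in spatial econometrics, *Econ. Lett.*, **210** (2022), 110224.

## A. Proof of Theorem 1

By induction along the path, it is enough to prove that the following hold with probability tending to one.

(1) At every $s\subsetneq s_0$, the candidate belongs to $s_0\setminus s$.

(2) Every such candidate is accepted.

(3) At $s_0$, every possible candidate is rejected.

Put $z=\varepsilon/\sigma_0$ and use Olsen's parameters $(\tau,\lambda,b)=(1,\rho,\beta)/\sigma$. The standardized residual is

$$
\{A(\rho)y-X\beta\}/\sigma=Bz+m,\qquad B=\sigma_0(\tau I-\lambda W)A(\rho_0)^{-1},\qquad m=B\eta_0/\sigma_0-Xb.
$$

Identify the parameter with the pair $f=(B,m)$, which is linear in $(\tau,\lambda,b)$. Write $Tf=Bz+m$, and let $\langle\cdot,\cdot\rangle$ be the inner product with norm $|f|^2=\|B\|_F^2+\|m\|^2$. Up to a common constant,

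$$
\ell(f)=h(B)-\tfrac12\|Tf\|^2,\qquad \mathrm E\,\ell(f)=h(B)-\tfrac12|f|^2,\qquad h(B)=\log\det B.
$$

Model $s$ corresponds to the closed convex cone given by $|\lambda|\le\tau$ and $b_j=0$ for $j\notin s$. On this cone $h$ is concave, since it equals $\sum_i\log(\tau-\lambda\omega_i)$ plus a constant, where the $\omega_i\in[-1,1]$ are the eigenvalues of $W$. The true parameter is $f_0=(I,0)$.

Since $A(\rho_0)^{-1}=I+\rho_0G$, every submodel of $s_0\cup\{j\}$ lies in the linear space

$$
\mathcal H_j=\big\{(B,\ B\eta_0/\sigma_0+v):\ B\in\operatorname{span}(I,G),\ v\in\operatorname{span}(X_{s_0\cup\{j\}})\big\}.
$$

Let $P$ and $P_j$ be the projections onto $\operatorname{span}(X_{s_0},G\eta_0)$ and $\operatorname{span}(X_{s_0},G\eta_0,X_j)$. Then $P_j=P+v_jv_j^\top$, where $v_j$ is a unit vector or zero, and $P_jm=m$ for $(B,m)\in\mathcal H_j$. A union bound on $p$ normal tails shows that, for any fixed matrix $L$,

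$$
\max_j\|P_jLz\|^2=\|PLz\|^2+\max_j(v_j^\top Lz)^2=O_p(d_n\|L\|^2). \tag{A.1}
$$

Here the first term has mean at most $(p_0+1)\|L\|^2$, and the second is $O_p(\|L\|^2\log p)$. We also use $\operatorname{Var}(z^\top Lz)\le2\|L\|_F^2$.

**Lemma 1.** *Under* (C5), *there is a random variable $\delta=O_p(r_n)$ such that*

$$
|(Tf)^\top Tg-\langle f,g\rangle|\le\delta|f||g|\qquad\text{for all } j \text{ and all } f,g\in\mathcal H_j .
$$

*Proof.* Let $B_1=I/\sqrt n$ and $B_2=G_0/\sqrt{\nu_n}$. These are Frobenius-orthogonal, with $\|B_i\|\le2K/\sqrt{\nu_n}$ and $\|B_i\|_F\le K$.

If $f=(B,m)\in\mathcal H_j$ and $B=c_1B_1+c_2B_2$, then $M_jm=c_2M_jG\eta_0/(\sigma_0\sqrt{\nu_n})$. The definition of $\nu_n$ therefore gives $c_1^2+c_2^2\le|f|^2$.

For $g=(D,m')$, the difference to be bounded is

$$
(z^\top B^\top Dz-\operatorname{tr}B^\top D)+m^\top Dz+m'^\top Bz .
$$

Expanding $B$ and $D$ in $B_1,B_2$ shows that we may take

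$$
\delta=\sum_{i,k=1}^2|z^\top B_i^\top B_kz-\operatorname{tr}B_i^\top B_k|+2\sum_{i=1}^2\max_j\|P_jB_iz\|.
$$

Each centered quadratic form has variance $O(1/\nu_n)$, and the second sum is $O_p(r_n)$ by (A.1). □

By (C5), $r_nd_n=O(1)$ and $r_n\to0$. We work from now on within the event $\{\delta\le1/2\}$, whose probability tends to one.

The function $h$ is upper semicontinuous and at most $n\log\|B\|_F$. Also $\|Tf\|^2\ge|f|^2/2$ on each $\mathcal H_j$. Thus $\ell$ and $\mathrm E\,\ell$ have unique maximizers $\hat f_s$ and $\bar f_s$ in each submodel $s$ of $s_0\cup\{j\}$, and these have $\tau>0$. Optimizing along the ray through $\bar f_s$ gives $|\bar f_s|^2=n$.

**Lemma 2.** *Under* (C2) *and* (C5), *on $\{\delta\le1/2\}$, for all $s\subseteq s_0$ and all $j$,*

$$
|\hat f_s-\bar f_s|\le2\delta\sqrt n,\qquad |\hat\mu_j(s)-\mu_j(s)|\le4\sqrt K\,\delta .
$$

*Proof.* Drop the subscript $s$ and put $g=\hat f-\bar f$. For $0<t<1$, optimality of $\hat f$ and concavity of $h$ give

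$$
0\ge\ell(\hat f-tg)-\ell(\hat f)\ge t\{h(\bar B)-h(\hat B)+(T\hat f)^\top Tg\}-\tfrac12t^2\|Tg\|^2 .
$$

Divide by $t$, let $t\downarrow0$, and apply the same argument to $\mathrm E\,\ell$ at $\bar f$. This yields

$$
(T\hat f)^\top Tg\le h(\hat B)-h(\bar B)\le\langle\bar f,g\rangle .
$$

By Lemma 1,

$$
\tfrac12|g|^2\le\|Tg\|^2\le\langle\bar f,g\rangle-(T\bar f)^\top Tg\le\delta\sqrt n\,|g|,
$$

which is the first assertion. In particular, $|\hat f|\le2\sqrt n$.

Now let $x=(0,X_j)\in\mathcal H_j$, so that $|x|\le\sqrt{Kn}$. Then

$$
n|\hat\mu_j(s)-\mu_j(s)|=|(Tx)^\top T\hat f-\langle x,\bar f\rangle|\le\delta|x||\hat f|+|x||g|\le4\sqrt K\,\delta n. \qquad\square
$$

*Proof of* (1). By (C3′), $4\sqrt K\delta<\Delta_n/2$ with probability tending to one. Lemma 2 then shows, for all $s\subsetneq s_0$ at once, that the candidate $j$ lies in $s_0\setminus s$ and has $|\hat\mu_j(s)|\ge\Delta_n/2$. □

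*Proof of* (2). By (2.1), this candidate has $\Lambda(j\mid s)\ge n\Delta_n^2/(4K)$. The right side of (2.2) is at most $2d_n$, while $n\Delta_n^2/d_n\ge(\Delta_n/r_n)^2\to\infty$. □

*Proof of* (3). Let $q$ be the norm of the linear functional $D\mapsto z^\top Dz-\operatorname{tr}D$ on $\operatorname{span}(I,G)$ with the Frobenius norm. Expanding in an orthonormal basis gives $\mathrm Eq^2\le4$.

For $j\notin s_0$, write $\hat f_{s_0\cup\{j\}}=f_0+g$ with $g=(D,m)\in\mathcal H_j$. Concavity gives $h(I+D)\le\operatorname{tr}D$. Hence, by the Cauchy–Schwarz inequality and Lemma 1,

$$
\begin{aligned}
2\{\ell(f_0+g)-\ell(f_0)\}&\le2(\operatorname{tr}D-z^\top Dz)-2z^\top m-\|Tg\|^2\\
&\le2\sqrt{q^2+\|P_jz\|^2}\,|g|-(1-\delta)|g|^2\\
&\le\frac{q^2+\|P_jz\|^2}{1-\delta}.
\end{aligned}
$$

By (A.1) and $\delta d_n=O_p(1)$, the last expression is $\|P_jz\|^2+O_p(1)$, uniformly in $j$.

Let $Q$ be the projection onto $\operatorname{span}(X_{s_0})$. Fitting $\beta$ in model $s_0$ with $(\rho,\sigma)$ held at $(\rho_0,\sigma_0)$ gives

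$$
2\{\ell(\hat f_{s_0})-\ell(f_0)\}\ge\|Qz\|^2 .
$$

The projection $P-Q$ has rank at most one. Subtracting the two bounds therefore yields

$$
\Lambda(j\mid s_0)\le(v_j^\top z)^2+R\qquad\text{for all } j\notin s_0,
$$

where $R=O_p(1)$ does not depend on $j$.

Condition (C6) forces $t_n\to\infty$. For fixed $c$ and large $n$, the normal tail bound gives

$$
\mathrm P\Big(\max_{j\notin s_0}\Lambda(j\mid s_0)>t_n\Big)\le\mathrm P(R>c)+(p-p_0)(t_n-c)^{-1/2}e^{-(t_n-c)/2}+o(1).
$$

The middle term tends to zero by (C6). Letting $n\to\infty$ and then $c\to\infty$ proves (3), and with it Theorem 1. □

## B. Supplementary verifications

*Proof of Corollary 1.* Condition (C1) gives $d_n=O(n^\kappa)$. Hence (C5) holds and $r_n=o(n^{-1/4})$. Since $\alpha<1/8$, the gap in the modified (C3) is eventually at least $n^{-1/8}$.

For the first replacement, $\sum_i\omega_i=0$ and $\|\bar B_s\|_F\le\sqrt n$ give

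$$
n\ge\operatorname{tr}\bar B_s=\frac{\sigma_0}{\bar\sigma_s}\sum_i\frac{1-\bar\rho_s\omega_i}{1-\rho_0\omega_i}\ge\frac{n\sigma_0}{2\bar\sigma_s},
$$

so $\bar\sigma_s\ge\sigma_0/2$. For the second, $A(\rho)y=\{I+(\rho_0-\rho)G\}(\eta_0+\varepsilon)$ gives

$$
\bar\sigma_s^2\le n^{-1}\mathrm E\|A(\bar\rho_s)y\|^2\le(1+2K)^2(K\|\beta_0\|^2+\sigma_0^2)=O(n^{1/4}).
$$

In both cases $\Delta_n$ is at least a constant multiple of $n^{-1/4}$, so (C3′) holds.

It remains to check (C6). If $\gamma\ge\gamma_c$, then $p^{1-\gamma}\le n^{1/c}$, so

$$
(p-p_0)e^{-t_n/2}=(p-p_0)^{1-\gamma}(p_0+1)^\gamma n^{-1/2}\le(p_0+1)^\gamma n^{1/c-1/2}. \tag{B.1}
$$

For $c=3$ this tends to zero by (C1). That also forces $t_n\to\infty$, and proves (a).

For $c=2$, (B.1) gives $t_n\ge2\log(p-p_0)-2\log(p_0+1)$. By its definition, also $t_n\ge\log n-2\log(p_0+1)$. Using the first bound when $p>n$ and the second otherwise, we find that $t_n$ is at least a constant multiple of $\log(np)$. The expression in (C6) is thus $O(p_0^\gamma/\sqrt{\log(np)})$, which proves (b). □

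*Row-standardized symmetric weights.* Let $W=\Gamma^{-1}S$, where $S$ is symmetric and nonnegative, and $\Gamma$ is the diagonal matrix of its row totals. Then $\Gamma^{1/2}W\Gamma^{-1/2}$ is symmetric, with spectrum in $[-1,1]$. If $\Gamma$ has bounded condition number and $|\rho_0|$ stays away from one, then $\|G\|$ and $\|A(\rho_0)\|$ are bounded.

With $a=n^{-1}\operatorname{tr}G$, the facts $\operatorname{tr}W=0$ and $\|W\|_F^2\le n$ give

$$
\|G_0A(\rho_0)\|_F^2=(1+a\rho_0)^2\|W\|_F^2+a^2n\ge\tfrac12\|W\|_F^2 .
$$

If each row has at most $n^{1/4}$ nonzero entries, then $\|W\|_F^2\ge n^{3/4}$. So $\nu_n$ is at least a constant multiple of $n^{3/4}$.

*Nonnegative weights with $\rho\in[0,1]$.* Appendix A uses the eigenvalue assumption only for the concavity of $h$, now needed on the cone $0\le\lambda\le\tau$. For $0\le\lambda<\tau$, the matrix $N=(\tau I-\lambda W)^{-1}$ is entrywise nonnegative and equals $\tau^{-1}(I+\lambda NW)$.

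For a direction $E\in\operatorname{span}(I,W)$, we can therefore write $NE=aI+cNW$. The second derivative of $\log\det$ in that direction is

$$
-\operatorname{tr}\{(NE)^2\}=-\sum_i(NE)_{ii}^2-c^2\sum_{i\ne k}(NW)_{ik}(NW)_{ki}\le0 .
$$

Concavity extends to the closed cone by continuity, and the proof of Theorem 1 applies unchanged.
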